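\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\kl}{\mathrm{kl}}

\title{Regret of Bayesian UCB for Estimating Distributions:\\ A Supermartingale Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian upper confidence bound (UCB) strategy of Kartik, Sood, Mitra and Javidi is revisited. It divides $N$ samples among several unknown probability mass functions (pmfs) so that the largest mean squared error is small. A short, self-contained proof of its regret bound is given. The proof rests on two observations: the strategy nearly equalizes the ratios of variance to sample count, and the squared error plus this ratio is a supermartingale. The resulting bound holds for every budget that allows one sample per pmf, and it is smaller than the explicit bound of the original analysis. An example shows that its dependence on $N$ is sharp for this strategy.
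\end{abstract}

\section{Introduction}
A survey that must be equally accurate in several populations should sample each of them in proportion to its variance. When the variances are unknown, upper confidence bounds can stand in for them. \citet{kartik} compute such bounds from a Dirichlet posterior. Their main result (Theorem~4 in the arXiv version) says that the worst mean squared error then exceeds that of an oracle by a term of order $N^{-3/2}$, up to a logarithmic factor.

The difficulty is that the number $T$ of samples taken from a pmf depends on those samples. If the pmf has variance $c$, the mean squared error therefore need not equal $\E[c/T]$. The error is itself of order $1/N$, so the comparison between the two cannot afford to lose a constant factor.

Our goal is a simpler proof of this result. The idea is to work throughout with the ratio $c/T$ in place of the count $T$. There are three steps: (i) the posterior quantiles are controlled by Hoeffding's inequality; (ii) the oracle's error $\varphi^*$ is a weighted average of the ratios, so one comparison places all of them within a small $\varepsilon$ of $\varphi^*$; and (iii) the squared error after $t$ samples plus $c/t$ is a supermartingale. Apart from a rare event, optional stopping then bounds the mean squared error by
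\[
2(\varphi^*+\varepsilon)-(\varphi^*-\varepsilon)=\varphi^*+3\varepsilon .
\]

\paragraph*{Related Work}
\citet{kartik} bound the width of their intervals with the sub-Gaussianity theorem of \citet{marchal}, and import the rest of the argument from Lemma~1 and Theorem~1 of \citet{shekhar}. These results generalize the analysis of \citet{carpentier}, which builds on \citet{antos} and is the simplest earlier argument that we know. It bounds each count from below and then from above, applies Wald's second identity to obtain $c\,\E[T]/(\min T)^2$, and expands this quotient around the oracle allocation. The expansion leaves higher-order remainders, and the theorem of \citet{shekhar} also needs a sufficiently large budget. Our proof uses no separate upper bound on the counts, no Wald identity, no expansion and no sub-Gaussianity theorem for the Beta distribution.

Several ingredients are borrowed. Comparing indices at the last pull of an over-sampled arm is the idea of \citet{carpentier}, and treating a count as a stopping time follows \citet{antos}. Reducing Beta tails to binomial tails is standard for Bayesian bandits \citep{kaufmann,agrawal}. Supermartingales of the kind we use are classical in the study of the inequality of \citet{hajek}; see \citet{chow} and \citet{robbins}. Our contribution is to notice that the compensating term $c/t$ is exactly the quantity that the strategy equalizes.

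More recently, \citet{aznag25,aznag26} have obtained sharper instance dependence, but they take the ratios $c/T$ themselves as the loss, so the difficulty above does not arise. \citet{lin} bound the error of an adaptively sampled mean by a maximal inequality, which loses a constant factor.

\paragraph*{Notation}
We mostly keep the notation of \citet{kartik}. Superscripts index pmfs and their coordinates, and $\|\cdot\|$ is the Euclidean norm. We write $\Py_\pi$ and $\E_\pi$ when the pmfs are fixed at $\pi$, and $\Py^\nu$ and $\E^\nu$ when $\pi$ is first drawn from a distribution $\nu$.

\section{Problem Formulation}
Let $\Delta$ be the simplex of pmfs on $\{1,\dots,L\}$, where $L\ge2$. There are $K$ arms with pmfs $\pi=(\pi^{(1)},\dots,\pi^{(K)})\in\Delta^K$, and the budget is $N\ge K$. At time $n$, a strategy $g$ selects an arm $U_n$ as a function of the history $I_n=(U_s,Y_s)_{s<n}$ and observes a fresh sample $Y_n\sim\pi^{(U_n)}$. Let $T^{(k)}_n$ count the pulls of arm $k$ before time $n$, and let $T^{(k)}\doteq T^{(k)}_{N+1}$. The final estimate $\hat p^{(k)}$ is the empirical pmf of these $T^{(k)}$ samples, and its loss is
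\[
\mathcal{L}^{(k)}_N(\pi,g)\doteq\E_\pi\|\hat p^{(k)}-\pi^{(k)}\|^2 .
\]
Losses are averaged locally around a point $p\in\Delta^K$. Let $\mu$ be the uniform distribution on $\Delta$ and let $\eta\in(0,1]$. Let $\varrho^{(k)}$ be $\mu$ conditioned on the Euclidean ball around $p^{(k)}$ of $\mu$-measure $\eta$, and put $\varrho\doteq\varrho^{(1)}\times\dots\times\varrho^{(K)}$. In particular, $\varrho^{(k)}\le\mu/\eta$.

\paragraph*{The Oracle}
For $q\in\Delta$, let $c(q)\doteq\sum_l q_l(1-q_l)=1-\|q\|^2$. Write $c^{(k)}\doteq c(\pi^{(k)})$. These numbers are positive for $\varrho$-almost every $\pi$, and we consider only such $\pi$. A fixed number $t$ of samples from arm $k$ gives loss $c^{(k)}/t$. An oracle that knows $\pi$ equalizes these losses by sampling in proportion to $c^{(k)}$. Its loss and its smallest sampling proportion are
\[
\varphi^*\doteq\frac1N\sum_k c^{(k)}\le1,
\qquad
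\lambda\doteq\frac{\min_k c^{(k)}}{\sum_k c^{(k)}} .
\]
Both depend on $\pi$. The regret of $g$ is
\[
\mathcal{R}_N(g,\varrho)\doteq\max_k\E^\varrho\big[\mathcal{L}^{(k)}_N(\pi,g)\big]-\E^\varrho[\varphi^*].
\]

\section{Definitions and Framework}
We recall the confidence bounds of \citet{kartik}.

\subsection{Prior Belief and Posterior Update}\label{sec:post}
The strategy gives the arms independent priors $\mu$. Given $I_n$, the pmf $\pi^{(k)}$ is then Dirichlet distributed, with marginals
\begin{equation}\label{eq:beta}
\pi^{(k,l)}\sim\mathrm{Beta}\big(i,\;T^{(k)}_n+L-i\big),
\qquad i=1+\#\{s<n:U_s=k,\ Y_s=l\}.
\end{equation}
The likelihood $\prod_{s<n}\pi^{(U_s,Y_s)}$ factors over the arms. Hence \eqref{eq:beta} holds under every product prior whose $k$-th factor is $\mu$, whatever the other factors are.

\subsection{Upper Confidence Bounds}
Set
\[
\delta_n\doteq\frac{\eta N^{-5/2}}{KLn(1+\ln N)},
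\qquad
\beta\doteq\ln\frac{2}{\delta_N}=\ln\frac{2KLN^{7/2}(1+\ln N)}{\eta}>1 .
\]
Let $a^{(k,l)}_n$ and $b^{(k,l)}_n$ be the quantiles of \eqref{eq:beta} at levels $\delta_n/2$ and $1-\delta_n/2$. The upper confidence bound on $c^{(k)}$ is
\begin{equation}\label{eq:u}
u^{(k)}_n\doteq\max\big\{c(q):q\in\Delta,\ q_l\in[a^{(k,l)}_s,b^{(k,l)}_s]\text{ for all }l\text{ and all }s\le n\big\}.
\end{equation}
If no $q$ is feasible, $u^{(k)}_n$ may be any function of the history with values in $[0,1]$. The event that all the intervals cover the truth is
\[
\cE\doteq\big\{\pi^{(k,l)}\in[a^{(k,l)}_n,b^{(k,l)}_n]\text{ for all }k,\ l\text{ and }n\le N\big\}.
\]

\section{Strategy and Performance Bounds}
From now on, $g$ is the following strategy.

\begin{quote}
\textbf{Bayesian UCB} \citep[Algorithm~1]{kartik}\textbf{.}
For $n=1,\dots,N$, pull an arm that maximizes $u^{(k)}_n/T^{(k)}_n$. Return the empirical pmfs.
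\end{quote}

Ties are broken by any fixed rule. An arm with $T^{(k)}_n=0$ has index $+\infty$, so every arm is pulled at least once.

\subsection{Regret Bounds}

\begin{theorem}\label{thm:main}
For every $p\in\Delta^K$, $\eta\in(0,1]$ and $N\ge K$, Bayesian UCB satisfies
\[
\mathcal{R}_N(g,\varrho)\le\frac{15\sqrt\beta\;\E^\varrho[\lambda^{-3/2}]}{N^{3/2}}+\frac{3}{N^{5/2}} .
\]
In particular, if $\lambda\ge\lambda_{\min}>0$ on the support of $\varrho$, then
\begin{equation}\label{eq:main}
\mathcal{R}_N(g,\varrho)\le\frac{18\sqrt\beta}{(\lambda_{\min}N)^{3/2}}
=\cO\bigg(\frac{\sqrt{\ln(N/\eta)}}{N^{3/2}}\bigg),
\end{equation}
where the implied constant depends only on $K$, $L$ and $\lambda_{\min}$.
\end{theorem}

The proof uses two lemmas. The first contains all that we need about the posterior. Its second part is the estimate of Lemma~6 of \citet{kartik}, which we prove directly.

\begin{lemma}\label{lem:conf}
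We have $\Py^\varrho[\cE^c]\le N^{-5/2}$. On $\cE$, for all $k$ and $n\le N$,
\[
c^{(k)}\le u^{(k)}_n\le c^{(k)}+\sqrt{\frac{8\beta}{T^{(k)}_n+1}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conf}.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $\varepsilon\doteq5\sqrt\beta\,(\lambda N)^{-3/2}$. On $\cE$, every arm satisfies $\big|c^{(k)}/T^{(k)}-\varphi^*\big|\le\varepsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ratio}.
\end{proof}

Appendix~\ref{app:main} derives the theorem from these lemmas by one application of optional stopping.

\subsection{Comparison with the Original Statement}
The constant in the theorem of \citet{kartik} also depends on $\lambda_{\min}$, and is finite only if $\lambda_{\min}>0$. The explicit bound in their Appendix~C is a sum of nonnegative terms, the first of which is
\[
\frac{(K+5)L\,\lambda_{\max}\sqrt{8\beta}}{C\,\lambda_{\min}^{3}\,N^{3/2}},
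\qquad\text{where } C=\sum_kc^{(k)}\le K\text{ and }\lambda_{\max}\ge\lambda_{\min}.
\]
Since $L\ge2$, $K+5\ge2\sqrt{5K}$ and $\lambda_{\min}\le1/K$, this term is at least $25\sqrt\beta\,(\lambda_{\min}N)^{-3/2}$. Thus \eqref{eq:main} implies their explicit bound for all values of the parameters.

They abbreviate that bound as $\cO(\ln(\eta)N^{-3/2})$, where the logarithm must be read as $\ln(1/\eta)$. This form follows from \eqref{eq:main} whenever $\sqrt{\ln N}=\cO(\ln(1/\eta))$, which includes their choice $\eta=1/N$. Outside this range, the abbreviation suppresses a factor $\sqrt{\ln N}$. The next result shows that no proof can remove that factor. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Let $K=L=2$, $p^{(1)}=(1/2,1/2)$ and $p^{(2)}=(2/5,3/5)$. There are constants $\eta_0,\kappa>0$ such that $\mathcal{R}_N(g,\varrho)\ge\kappa\sqrt{\ln N}\,N^{-3/2}$ for all large $N$ and all $\eta\in[1/N,\eta_0]$.
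\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
The original proof passes from the prior to $\varrho$ in one step, at the cost of a factor $1/\eta$. The support of $\varrho$ has prior mass $\eta^K$, so that step as written costs $\eta^{-K}$. Appendix~\ref{app:conf} obtains the intended factor by changing the measure of one arm at a time.
\end{remark}

\section{Conclusions and Future Work}
The regret bound for Bayesian UCB has been reduced to Hoeffding's inequality, one comparison of indices and optional stopping. The posterior enters only through Lemma~\ref{lem:conf}, so the argument applies to any $[0,1]$-valued confidence bounds that satisfy that lemma. We have not determined whether the dependence on $\lambda$ is necessary for this strategy. The question matters when some pmf is close to a point mass, where both the original bound and ours deteriorate.

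\appendix

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
Fix $k$, and let $\nu$ be $\varrho$ with its $k$-th factor replaced by $\mu$. Then $\varrho\le\nu/\eta$, and by Section~\ref{sec:post} the posterior of $\pi^{(k,l)}$ under $\nu$ is \eqref{eq:beta}. Hence
\[
\Py^\varrho\big[\pi^{(k,l)}\notin[a^{(k,l)}_n,b^{(k,l)}_n]\big]
\le\frac1\eta\,\Py^\nu\big[\pi^{(k,l)}\notin[a^{(k,l)}_n,b^{(k,l)}_n]\big]=\frac{\delta_n}{\eta}.
\]
Summing over $k$, $l$ and $n$, with $\sum_{n\le N}1/n\le1+\ln N$, gives $\Py^\varrho[\cE^c]\le N^{-5/2}$.

The law \eqref{eq:beta} is that of the $i$-th smallest of $M\doteq T^{(k)}_n+L-1$ independent uniform points in $[0,1]$. Let $h\doteq\sqrt{\beta/(2M)}$. If that point lies below $i/M-h$, the number of points below this level exceeds its mean by at least $Mh$. If it lies above $i/M+h$, the number of points below that level falls short of its mean by at least $Mh$. By the inequality of \citet{hoeffding}, a binomial count with $M$ trials makes a given one of these deviations with probability at most $e^{-2Mh^2}=\delta_N/2\le\delta_n/2$. Therefore
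\begin{equation}\label{eq:width}
[a^{(k,l)}_n,b^{(k,l)}_n]\subseteq[i/M-h,\;i/M+h].
\end{equation}
On $\cE$, the pmf $\pi^{(k)}$ is feasible in \eqref{eq:u}, so $u^{(k)}_n\ge c^{(k)}$. By \eqref{eq:width}, every feasible $q$ is within $2h$ of $\pi^{(k)}$ in each coordinate, so
\[
c(q)-c^{(k)}=\|\pi^{(k)}\|^2-\|q\|^2\le2\langle\pi^{(k)},\pi^{(k)}-q\rangle\le4h=\sqrt{8\beta/M}.
\]
The lemma follows because $M\ge T^{(k)}_n+1$. \qed

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
Let $r_k\doteq c^{(k)}/T^{(k)}$. Then $\varphi^*=\sum_k(T^{(k)}/N)\,r_k$ lies between the smallest and the largest ratio, so it suffices to show that these two differ by at most $\varepsilon$.

Let $r_j$ be the smallest ratio and put $t\doteq T^{(j)}$. From $r_j\le\varphi^*$ we get $t\ge c^{(j)}/\varphi^*\ge\lambda N$. If $t=1$, then $\varepsilon\ge5$ and there is nothing to prove. Otherwise, let $n$ be the time of the last pull of arm $j$, so that $T^{(j)}_n=t-1$. For every $k$,
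\begin{equation}\label{eq:last}
r_k\le\frac{u^{(k)}_n}{T^{(k)}_n}\le\frac{u^{(j)}_n}{t-1}\le\frac{u^{(j)}_n}{t}+\frac{2}{t^2}
\le r_j+\frac{\sqrt{8\beta}+2}{t^{3/2}}\le r_j+\varepsilon .
\end{equation}
The first and fourth inequalities use Lemma~\ref{lem:conf}, the second is the sampling rule, the third uses $u^{(j)}_n\le1$, and the last uses $\beta>1$ and $t\ge\lambda N$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $\pi$ and $k$, and write $c=c^{(k)}$ and $T=T^{(k)}$. Draw an infinite i.i.d.\ sequence for each arm in advance, and let each pull reveal the next entry. Let $\bar p_t$ be the empirical pmf of the first $t$ entries for arm $k$, so that $\hat p^{(k)}=\bar p_T$. Let $\mathcal{F}_t$ be generated by these $t$ entries and the entire sequences of the other arms. This information determines whether the strategy ever asks for entry $t+1$, so $T$ is a stopping time.

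For $t\ge1$, define
\[
Z_t\doteq\|\bar p_t-\pi^{(k)}\|^2+\frac ct .
\]
The vector $S_t\doteq t(\bar p_t-\pi^{(k)})$ has independent, centered increments of mean squared norm $c$. Hence $\E_\pi Z_t=2c/t$ and, since $t(t+2)\le(t+1)^2$,
\[
\E_\pi[Z_{t+1}\mid\mathcal{F}_t]=\frac{\|S_t\|^2+c}{(t+1)^2}+\frac{c}{t+1}
=\frac{\|S_t\|^2}{(t+1)^2}+\frac{(t+2)\,c}{(t+1)^2}\le Z_t .
\]
Let $m\doteq\lceil c/(\varphi^*+\varepsilon)\rceil$, which is deterministic, and let $\tau\doteq\max\{T,m\}$. Optional stopping at the bounded time $\tau\ge m$ gives
\[
\E_\pi Z_\tau\le\E_\pi Z_m=2c/m\le2(\varphi^*+\varepsilon).
\]
On $\cE$, Lemma~\ref{lem:ratio} gives both $\tau=T$ and $c/T\ge\varphi^*-\varepsilon$. On $\cE^c$, the squared error is at most $2$, while $Z_\tau\ge0$ and $\varphi^*\le1$. In either case,
\[
\|\hat p^{(k)}-\pi^{(k)}\|^2\le Z_\tau-(\varphi^*-\varepsilon)+3\cdot\mathbf{1}_{\cE^c}.
\]
Taking expectations yields
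\[
\mathcal{L}^{(k)}_N(\pi,g)\le\varphi^*+3\varepsilon+3\,\Py_\pi[\cE^c].
\]
Now average over $\pi\sim\varrho$, apply Lemma~\ref{lem:conf}, and maximize over $k$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Write $\pi^{(1)}=(x,1-x)$ and $\pi^{(2)}=(y,1-y)$, so that $|x-1/2|\le\eta/2$ and $|y-2/5|\le\eta/2$. As a function of the first coordinate $z$, the variance $2z(1-z)$ is concave with slope $2-4z$. We take $\eta_0$ small and let $N\to\infty$. All estimates are uniform in $\pi$ and $\eta$. Note that $\frac72\ln N\le\beta=\cO(\ln N)$. Put
\[
t_k\doteq c^{(k)}/\varphi^*,\qquad w\doteq\sqrt{\beta/(2t_2)},\qquad\gamma\doteq(2-4y)\,w/N .
\]
Both $t_1$ and $t_2$ have order $N$, and both $\gamma$ and $\varepsilon$ have order $\sqrt{\ln N}\,N^{-3/2}$. By Lemma~\ref{lem:ratio}, $T^{(k)}=(1+o(1))t_k$ on $\cE$.

Let $\bar y_t$ be the frequency of outcome $1$ among the first $t$ entries for arm $2$. Let $G$ be the part of $\cE$ on which $t(\bar y_t-y)^2\le\sqrt\beta$ for all $1\le t\le N$. The maximal form of Hoeffding's inequality states that $\Py_\pi[\max_{t\le s}t|\bar y_t-y|\ge v]\le2e^{-2v^2/s}$. Applied on dyadic blocks, it gives $\Py^\varrho[\cE\setminus G]=\cO(e^{-\sqrt\beta}\ln N)=o(1)$.

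\paragraph{The bound for arm 2 is inflated.}
We claim that $b^{(2,1)}_n\ge y+0.7w$ on $G$ for every $n\le N$. Let $t=T^{(2)}_n$ and $z\in[y+0.7w,\,y+0.71w]$. For $t=0$, the posterior density is $1$. For $t\ge1$, it is at least $1$ at its mode $\bar y_t$, and hence at least $e^{-t\,\kl(\bar y_t,z)}$ at $z$, where $\kl$ is the binary relative entropy. If $t\le\beta$, then
\[
t\,\kl(\bar y_t,z)\le\frac{t(\bar y_t-z)^2}{z(1-z)}=\cO(\sqrt\beta).
\]
If $t>\beta$, then $\bar y_t=y+o(1)$. Taylor's formula and $t\le(1+o(1))t_2$ give
\[
t\,\kl(\bar y_t,z)=(1+o(1))\frac{t(\bar y_t-z)^2}{2y(1-y)}\le\frac{(0.71^2+o(1))\,\beta}{4y(1-y)}\le0.53\beta .
\]
Since $w\ge N^{-1/2}\ge e^{-\beta/7}$, the posterior mass above $y+0.7w$ is at least $0.01e^{-0.68\beta}$. For large $N$, this exceeds $e^{-5\beta/7}\ge Ne^{-\beta}\ge\delta_n/2$, which proves the claim.

\paragraph{Arm 1 is under-sampled.}
Work on $G$. The intervals for the two coordinates are mirror images, so the pmf with first coordinate $y+0.7w$ is always feasible for arm $2$. Thus $u^{(2)}_n\ge c^{(2)}+(0.7-o(1))N\gamma$ for all $n$. By \eqref{eq:width} and concavity, we also have
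\begin{align*}
u^{(2)}_n&\le c^{(2)}+(1+o(1))N\gamma &&\text{at the last pull of arm 2},\\
u^{(1)}_n&\le c^{(1)}+\cO(\eta w) &&\text{at the last pull of arm 1},
\end{align*}
where the second line uses $|2-4x|\le2\eta$. Comparing the indices at these two times as in \eqref{eq:last} gives
\[
\big(0.7-\cO(\eta)-o(1)\big)N\gamma\le T^{(2)}(r_1-r_2)\le(1+o(1))N\gamma .
\]
Therefore $d\doteq r_1-\varphi^*=(T^{(2)}/N)(r_1-r_2)$ lies in $[0.6\gamma,\,1.1\gamma]$ on $G$.

\paragraph{The loss of arm 1.}
Use the notation of Appendix~\ref{app:main} with $k=1$, and let $W\doteq\varphi^*\|S_T\|^2/c^2$. Since $\|S_t\|^2-ct$ is a martingale,
\[
\E_\pi W=\E_\pi[T/t_1]=\E_\pi[\varphi^*/r_1]\ge1-\E_\pi[d]/\varphi^*.
\]
The squared error equals $Wr_1^2/\varphi^*\ge W(\varphi^*+2d)$. Consequently,
\[
\mathcal{R}_N(g,\varrho)\ge\E^\varrho[(2W-1)d].
\]
Doob's $L^4$ inequality gives $\E_\pi\max_{t\le N}\|S_t\|^4\le(4/3)^4\,\E_\pi\|S_N\|^4=\cO(N^2)$, so $\E^\varrho W^2=\cO(1)$. By the Cauchy--Schwarz inequality, $\E^\varrho[W\mathbf{1}_{G^c}]=o(1)$. We now split the expectation into three parts.
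\begin{itemize}
\item On $\cE^c$, we have $-\varphi^*\le d\le1$ and $\varphi^*W=\cO(1)$. This part is at least $-\cO(N^{-5/2})$.
\item On $\cE\setminus G$, we have $|d|\le\varepsilon=\cO(\gamma)$. This part is $o(\E^\varrho\gamma)$.
\item On $G$, we have $(2W-1)d\ge(1.2W-1.1)\gamma$. Since $\E^\varrho[\gamma W]=\E^\varrho[\gamma T/t_1]=(1+o(1))\E^\varrho\gamma$, this part is at least $(0.1-o(1))\E^\varrho\gamma$.
\end{itemize}
Hence $\mathcal{R}_N(g,\varrho)\ge(0.1-o(1))\E^\varrho\gamma$, which has order $\sqrt{\ln N}\,N^{-3/2}$. \qed

\end{document}
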